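\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumptionG}{Assumption G}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\HD}{\mathit{HD}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Linear Hinge and Logistic Depths Recover Halfspace Depth\\
at Typical Points of High-Dimensional Log-Concave Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

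\begin{document}
\maketitle

\begin{abstract}
A loss depth scores a point by the smallest risk with which a classifier separates it from a distribution. With affine classifiers, the zero-one loss gives the halfspace depth, which is NP-hard to compute, while the hinge and logistic losses give convex programs. We show that for log-concave distributions in high dimension, this substitution loses almost nothing at typical points. Take any log-concave density on $\R^d$ and any monotone margin loss with doubling growth and exponential decay. Outside a set of probability $(C/(\varepsilon d))^{d/2}$, the unregularised loss depth is an explicit function of the halfspace depth, up to a relative error $\varepsilon$ in the argument. The function and the constant $C$ depend only on the loss, and for the hinge loss the bound is optimal up to $C$. In particular, the zonoid depth of a typical point is $e(1-O(1/d))$ times its halfspace depth, and each of these loss depths orders two random observations as the halfspace depth does with probability $1-O(1/d)$. No symmetry, independence or smoothness is assumed. The comparison of depth values extends to samples not much larger than is needed for the depths to be nonzero, a size which is exponential in $d$ at typical points.
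\end{abstract}

\section{Introduction}

A data depth orders the points of $\R^d$ from the centre of a distribution outwards. The reference example is the halfspace depth $\HD$ of Tukey~\cite{tukey}, the least mass of a halfspace containing the point. It is NP-hard to compute when the dimension is part of the input~\cite{jp}, and many substitutes have been proposed. For elliptical distributions the usual affine invariant depths share their contours~\cite{zs}. Outside that model, one expects a different depth to give a different ordering.

Castellanos and Mozharovskyi~\cite{cm} observed that $\HD$ is, up to normalisation, the best zero-one risk of a linear classifier separating the point from the distribution. Changing the loss gives their \emph{loss depths}, among them a logistic regression depth. This raises a basic question: does the surrogate risk still measure halfspace depth? The calibration theory of surrogate losses~\cite{bjm} does not answer it, since it compares with the best measurable classifier. Over linear classifiers, convex surrogates can be far from optimal~\cite{bd}.

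The closest results come from convex geometry. The hinge loss gives the zonoid depth~\cite{km}, whose regions are also known as Ulam floating bodies. For log-concave densities on a convex body, the inclusions of Huang, Slomka and Werner~\cite[Theorem~1.1]{hsw} place it between $\frac{e}{e-1}\HD$ and $e\,\HD$. The exponential loss gives a function of the Cram\'er transform, which Brazitikos and Chasapis~\cite{bc} compare with $\HD$ on the logarithmic scale; see also~\cite{pafis}. These comparisons do not determine one depth from the other, and do not by themselves control ranks.

We prove that in high dimension one depth does determine the other. In section~\ref{sec:model} we attach a function $\Psi_g$ to each loss $g$ in a class containing the hinge, squared hinge, logistic and probit losses. In section~\ref{sec:main} we show that for every log-concave $Q$, the unregularised linear loss depth $D_g$ satisfies
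\[
\Psi_g\big((1-C/d)\,\HD(z|Q)\big)\le D_g(z|Q)\le \Psi_g\big(\HD(z|Q)\big)
\]
for $d>C$ and $z$ outside a set of mass $e^{-d}$. Ranks and central regions then agree up to $O(1/d)$. This agreement is not a consequence of all scores becoming alike in high dimension: the common ordering can be asymptotically independent of the ordering by density.

The reason, given in section~\ref{sec:tails}, is that the tail of $Q$ at a typical point is locally exponential, to precision $1/d$, in every nearly optimal direction. The central limit theorem for convex sets~\cite{klartag07,ek} concerns most directions and moderate deviations. Here the direction is selected by an optimisation and the tail is exponentially small, so another argument is needed. Section~\ref{sec:sample} treats empirical distributions.

\paragraph{Notations}
Throughout, $Q$ has a log-concave density $q$ on $\R^d$, $X\sim Q$, and $\Omega$ is the interior of the support of $Q$. For any distribution $P$,
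\[
\HD(z|P)=\inf_{u\neq0}P\{x:\ip{u}{x-z}\ge0\}.
\]
We omit $Q$ from the notation when no confusion can arise. A distribution is \emph{isotropic} if it has mean zero and identity covariance. We write $\mathbb{B}$ for the open Euclidean unit ball and $\hat\rho(\omega)=\int e^{i\ip{\omega}{v}}\rho(v)\,dv$. The letters $c,C$ denote positive constants that may change between occurrences. They never depend on $d$, $Q$ or $z$, and they may depend on the loss when a loss is present. A subscript shows any further dependence.

\section{Loss depth: the exponential model}\label{sec:model}

We use losses of the form $l(\hat y,y)=g(-y\hat y)$. As in~\cite{cm}, the distribution has label $+1$, the point $z$ has label $-1$, and each has weight $1/2$. Every affine classifier can be written $x\mapsto-a-\ip{u}{x-z}$.

\begin{definition}
The risk of the classifier $(a,u)\in\R\times\R^d$ and the loss depth of $z$ are
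\[
\Gamma(a,u)=\tfrac12\,g(-a)+\tfrac12\,\E\,g\big(a+\ip{u}{X-z}\big),
\qquad D_g(z|Q)=\inf_{a,u}\Gamma(a,u).
\]
\end{definition}

There is no penalty and no bound on the weights. The problem is convex when $g$ is convex, but we only need the following.

\begin{assumptionG}
The function $g:\R\to[0,\infty)$ is non-decreasing and $g(y_0)>0$ for some $y_0<0$. For some $L\ge1$, we have $g(2y)\le Lg(y)$ for $y\ge0$ and $g(y)\le Le^{y/L}$ for $y\le0$.
\end{assumptionG}

This covers the hinge, squared hinge, logistic and probit losses, as well as the non-convex ramp and sigmoid losses. The next definition computes the depth as if the mass beyond distance $x$ from the point were exactly $\alpha e^{-x}$.

\begin{definition}
The \emph{profile} of $g$ is $\Psi_g(\alpha)=\frac12\inf_{a\in\R}\{g(-a)+\alpha I(a)\}$, where
\[
I(a)=\inf_{\beta>0}J(a,\beta),\qquad J(a,\beta)=\int_\R g(a+\beta x)\,e^{-x}\,dx .
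\]
\end{definition}

Under Assumption G, $I$ is finite and $I(a)\ge g(0)>0$ for $a\ge0$. Hence $\Psi_g$ is concave, non-decreasing and positive on $(0,\infty)$, and tends to $0$ at $0$. It is therefore strictly increasing on some interval $(0,\alpha_0]$. Direct integration gives the following examples.

\begin{center}
\begin{tabular}{llll}
\toprule
Loss & $g(y)$ & $J(a,\beta)$ & $\Psi_g(\alpha)$\\
\midrule
Hinge & $(1+y)_+$ & $\beta e^{(1+a)/\beta}$ & $\min(1,e\alpha)$\\
Squared hinge & $(1+y)_+^2$ & $2\beta^2e^{(1+a)/\beta}$ & $2e^2\alpha/(2+e^2\alpha)$\\
Logistic & $\log(1+e^y)$ & $\pi e^{a/\beta}/\sin(\pi/\beta)$, $\beta>1$ & $\sim\frac e2\alpha\log\frac1\alpha$ as $\alpha\to0$\\
\bottomrule
\end{tabular}
\end{center}

For the hinge loss, minimising over $a$ and using the minimax theorem gives
\[
D_g(z)=\inf_u\E\big(1+\ip{u}{X-z}\big)_+
=\max\big\{\E\,w(X):0\le w\le1,\ \E[w(X)(X-z)]=0\big\},
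\]
which is the zonoid depth.

Given $z\in\Omega$ and $u\neq0$, we write
\begin{equation}\label{eq:S}
U=\ip{u}{X-z},\qquad S(y)=\Pb(U\ge y),\qquad p=-S'(0)/S(0)>0 .
\end{equation}
Since $S$ is log-concave,
\begin{equation}\label{eq:tangent}
S(y)\le S(0)e^{-py}\qquad\text{for all }y\in\R .
\end{equation}

\begin{proposition}\label{prop:upper}
Under Assumption G, $D_g(z)\le\Psi_g(\HD(z))$ for every $z\in\Omega$.
\end{proposition}

\begin{proof}
Choose $u$ with $S(0)=\HD(z)=:\alpha$; it exists because $Q$ has a density. By~\eqref{eq:tangent}, the upper tails of $pU$ are at most those of the measure $\alpha e^{-x}dx$. As $g$ is non-negative and non-decreasing, $\E\,g(a+\beta pU)\le\alpha J(a,\beta)$. Take the infimum over $\beta$ and $a$.
\end{proof}

\section{Equivalence with halfspace depth}\label{sec:main}

\subsection{Main result}

Proposition~\ref{prop:upper} is almost an equality at most points.

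\begin{theorem}\label{thm:main}
Let $g$ satisfy Assumption G. There is $C$, depending only on $g$, with the following property. For every $d$, every log-concave $Q$ on $\R^d$ and every $\varepsilon\in(0,1)$, there is a set $\cE$ with
\[
Q(\cE)\le\Big(\frac{C}{\varepsilon d}\Big)^{d/2}
\]
such that every $z\notin\cE$ satisfies
\begin{equation}\label{eq:main}
\Psi_g\big((1-\varepsilon)\HD(z|Q)\big)\le D_g(z|Q)\le\Psi_g\big(\HD(z|Q)\big).
\end{equation}
Moreover, for such $z$, every classifier $(a,u)$ with risk at most $\Psi_g(\HD(z|Q))$, and so every minimiser of the risk, satisfies
\begin{equation}\label{eq:direction}
\Pb\big(\ip{u}{X-z}\ge0\big)\le\frac{\HD(z|Q)}{1-\varepsilon}.
\end{equation}
\end{theorem}

The proof is in section~\ref{sec:tails}. Taking $\varepsilon=e^2C/d$ leaves an exceptional mass of at most $e^{-d}$. Inequality~\eqref{eq:direction} then says that the hyperplane found by logistic regression, translated to pass through $z$, solves the halfspace depth problem within a factor $1+O(1/d)$.

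\subsection{Properties}

$\triangleright$ \textbf{Ranks and regions.}
Most uses of a depth involve only the order it induces. The following is proved in Appendix~\ref{app:ranks}.

\begin{corollary}\label{cor:ranks}
Let $g$ satisfy Assumption G, let $Q$ be log-concave on $\R^d$, and let $Z,Z'\sim Q$ be independent.
\begin{enumerate}
\item[(i)] The differences $D_g(Z)-D_g(Z')$ and $\HD(Z)-\HD(Z')$ have the same sign with probability at least $1-C/d$.
\item[(ii)] For $z$ outside a set of mass $Ce^{-cd}$, the ranks $\Pb(D_g(Z)\le D_g(z))$ and $\Pb(\HD(Z)\le\HD(z))$ differ by at most $C/d$.
\item[(iii)] For every $\alpha>0$, the symmetric difference of the regions $\{\HD\ge\alpha\}$ and $\{D_g\ge\Psi_g(\alpha)\}$ has mass at most $C/d$.
\end{enumerate}
\end{corollary}

For the hinge loss and the uniform distribution on a convex body of volume one, (iii) says that the Ulam floating body of parameter $\delta\in(0,1)$ and the floating body of parameter $\delta/e$ differ by volume at most $C/d$. Thus the outer inclusion of~\cite{hsw} is asymptotically an equality in measure, uniformly over bodies and levels.

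\medskip\noindent
$\triangleright$ \textbf{Other test points.}
The point need not be drawn from $Q$. If its law is at most $K^dQ$, then~\eqref{eq:main} fails with probability at most $(CK^2/(\varepsilon d))^{d/2}$. This allows anomalies with an exponentially large likelihood ratio. It also allows the more central points $z=\E X+\lambda(X-\E X)$ with $0<\lambda\le1$. For these one can take $K=e/\lambda$, since $q(z)\ge e^{-d}q(X)$ by log-concavity and fact (F4) of Appendix~\ref{app:background}.

\subsection{Illustration}\label{sec:illu}

\paragraph{The bound is optimal.}
Take the standard Gaussian distribution and the hinge loss. Let $\bar\Phi$ be the normal survival function, with hazard rate $\lambda(x)=x+x^{-1}-2x^{-3}+O(x^{-5})$. If $\|z\|=r$, then $\HD(z)=\bar\Phi(r)$ and $D_g(z)=\bar\Phi(b)$, where $\lambda(b)=r$. So, as $r\to\infty$,
\[
\log\frac{D_g(z)}{\HD(z)}=\int_b^r\lambda(x)\,dx=1-\frac1{2r^2}+O(r^{-4}).
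\]
The relative error at a typical point is thus asymptotic to $1/(2d)$. For $1/d\le\varepsilon\le c$, inequality~\eqref{eq:main} fails on the shell $1/(8\varepsilon)\le r^2\le1/(4\varepsilon)$, whose mass is at least $(c/(\varepsilon d))^{d/2}$. Up to the constant, the Gaussian is the worst case.

\paragraph{Other scores do not agree.}
Let $Q$ have independent standard exponential coordinates. Inequalities~\eqref{eq:mu} and~\eqref{eq:Slower} below give, with probability tending to one,
\[
-\log\HD(Z)=\sum_{i=1}^d(Z_i-1-\log Z_i)+O(\log d).
\]
The density orders points by $\sum Z_i$. The square loss, which is not monotone, orders them by the squared Mahalanobis distance $\sum(Z_i-1)^2$. The correlation of $Z_1-\log Z_1$ with $Z_1$ is $0$, and its correlation with $(Z_1-1)^2$ is $\varrho=(8(\pi^2/6-1))^{-1/2}$. By the central limit theorem, halfspace depth orders a random pair differently from the density with limiting probability $1/2$. It disagrees with the square loss with limiting probability $\arccos(\varrho)/\pi\approx0.35$. For the logistic loss this probability is $O(1/d)$.

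\section{Exponential tails at typical points}\label{sec:tails}

The main step does not involve any loss. It reverses~\eqref{eq:tangent} in all nearly optimal directions at once.

\begin{theorem}\label{thm:tails}
There are absolute constants $t_0,C$ such that, for every log-concave $Q$ on $\R^d$ and $t_0\le t\le d$, there is a set $\cE_t\supseteq\R^d\setminus\Omega$ with $Q(\cE_t)\le(Ct/d)^{d/2}$ and the following property. If $z\notin\cE_t$, then $\HD(z)\le t^{-1/2}$. If also $M\ge1$ and $t\ge t_M$, then every $u\ne0$ with $S(0)\le M\,\HD(z)$ satisfies, in the notation~\eqref{eq:S},
\[
\Big(1-C_M\frac{1+x^2}{t}\Big)e^{-x}\le\frac{S(x/p)}{S(0)}\le e^{-x}
\qquad\text{for all }x\in\R .
\]
Here $t_M$ and $C_M$ depend only on $M$.
\end{theorem}

The proof occupies Appendices~\ref{app:flat} to~\ref{app:tails}. Each point $z$ is the mean of an exponential tilt of $Q$ with parameter $\theta(z)$, and the nearly optimal directions are close to $\theta(z)$. The difficulty is that the direction and the tilted distribution both vary with $z$. To separate them, we draw two points and condition on their midpoint. The conditional law of their difference \emph{does not depend on the tilt}. For this fixed law, Fourier analysis shows that the vectors with an irregular marginal occupy a very small volume. A change of variables turns this volume into a probability for $z$.

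The next lemma, proved in Appendix~\ref{app:loss}, passes from tails to risks.

\begin{lemma}\label{lem:loss}
Under Assumption G, there are $a_0>0$ with $g(-a_0)>0$ and $M_0\ge1$ such that the following hold for all $a\ge a_0$.
\begin{enumerate}
\item[(i)] $I(a)\le M_0\,g(a)$.
\item[(ii)] Let $s,\beta,\eta>0$, and let $U$ be any random variable with $\Pb(U\ge\beta x)\ge se^{-x}(1-\eta e^{|x|/2})$ for all $x$. Then $\E\,g(a+U)\ge(1-C\eta)\,s\,I(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $M=2M_0$ and $t=C_1/\varepsilon$, where $C_1\ge\max(t_0,t_M)$ is a large constant depending on $g$. If $t>d$, take $\cE=\R^d$. Otherwise take $\cE=\cE_t$, fix $z\notin\cE$, and let $\alpha=\HD(z)$. Since $\alpha\le C_1^{-1/2}$, we can arrange that
\begin{equation}\label{eq:small}
M\alpha<1,\qquad 8\alpha\le\alpha_0,\qquad \Psi_g(8\alpha)<g(-a_0)/2 .
\end{equation}
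Given a classifier $(a,u)$, let $s=\Pb(U\ge0)\ge\alpha$. We claim that
\begin{equation}\label{eq:claim}
\Gamma(a,u)\ge\Psi_g\big(\min\{2\alpha,(1-\varepsilon)s\}\big).
\end{equation}
There are three cases.
\begin{itemize}
\item If $a<a_0$, then $\Gamma(a,u)\ge g(-a_0)/2\ge\Psi_g(2\alpha)$.
\item If $a\ge a_0$ and $s>M\alpha$, which includes $u=0$, then $\E\,g(a+U)\ge sg(a)\ge2\alpha I(a)$.
\item If $a\ge a_0$ and $s\le M\alpha$, apply Theorem~\ref{thm:tails} and $1+x^2\le8e^{|x|/2}$. The hypothesis of Lemma~\ref{lem:loss}(ii) holds with $\beta=1/p$ and $\eta=8C_M/t$. For $C_1$ large, $\eta\le\varepsilon$ and $\E\,g(a+U)\ge(1-\varepsilon)sI(a)$.
\end{itemize}
This proves~\eqref{eq:claim}, which gives~\eqref{eq:main} together with Proposition~\ref{prop:upper}. If $\Gamma(a,u)\le\Psi_g(\alpha)$, then~\eqref{eq:claim} and strict monotonicity force $(1-\varepsilon)s\le\alpha$, which is~\eqref{eq:direction}.
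\end{proof}

\section{Statistical convergence}\label{sec:sample}

Let $Q_n$ be the empirical distribution of $n$ independent draws from $Q$, and let $\alpha=\HD(z|Q)$. With probability at least $1-n\alpha$, an optimal halfspace for $Q$ contains no observation, and then both empirical depths vanish. So $n$ must be at least of order $1/\alpha$ for either depth to be informative. This is enough for the equivalence, up to a factor polynomial in $d$, $1/\varepsilon$ and $\log(1/\alpha)$ (the proof is in Appendix~\ref{app:sample}).

\begin{corollary}\label{cor:sample}
In the setting of Theorem~\ref{thm:main}, let $\varepsilon\le c$, fix $z\notin\cE$, and put $\alpha=\HD(z|Q)$. If $n\ge Cd\,\varepsilon^{-4}\alpha^{-1}\log\frac{1}{\varepsilon\alpha}$, then with probability at least $1-\varepsilon$,
\[
\Psi_g\big((1-C\varepsilon)\HD(z|Q_n)\big)\le D_g(z|Q_n)\le\Psi_g\big((1+C\varepsilon)\HD(z|Q_n)\big).
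\]
\end{corollary}

\section{Conclusion}

\paragraph{Discussion}
For log-concave distributions in high dimension, the choice of a loss satisfying Assumption G changes the scale of the linear depth and, at typical points, little else. A convex risk recovers the value of the halfspace depth, its ranks and a nearly optimal halfspace, and the guarantee improves with the dimension. The agreement between depths known for elliptical distributions thus extends, asymptotically and for this family of depths, to a nonparametric class without symmetry.

\paragraph{Limitations}
The results do not cover regularised or kernel classifiers, multimodal distributions or contaminated data. In particular, they do not transfer the robustness of halfspace depth to convex losses. The depth of a typical point is exponentially small in $d$, so Corollary~\ref{cor:sample} needs exponentially many observations there. The constants are not explicit. The rate $1/d$ is shown to be optimal for depth values, but not for ranks.

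\paragraph{Outlook}
It would be useful to know how much regularisation preserves the ordering, and whether Pareto tails replace exponential ones for heavy-tailed convex measures.

\begin{thebibliography}{99}\small
\bibitem{br} R.~R. Bahadur and R.~Ranga Rao. On deviations of the sample mean. \emph{Ann. Math. Statist.}, 31, 1960.
\bibitem{bl} I.~B\'ar\'any and D.~G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 35, 1988.
\bibitem{bn} O.~Barndorff-Nielsen. \emph{Information and Exponential Families in Statistical Theory}. Wiley, 1978.
\bibitem{bjm} P.~L. Bartlett, M.~I. Jordan and J.~D. McAuliffe. Convexity, classification, and risk bounds. \emph{J. Amer. Statist. Assoc.}, 101, 2006.
\bibitem{beckner} W.~Beckner. Inequalities in Fourier analysis. \emph{Ann. of Math.}, 102, 1975.
\bibitem{bd} S.~Ben-David, D.~Loker, N.~Srebro and K.~Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. \emph{ICML}, 2012.
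\bibitem{bc} S.~Brazitikos and G.~Chasapis. Sharp estimates for the Cram\'er transform of log-concave measures and geometric applications. arXiv:2405.19253, 2024.
\bibitem{bgp} S.~Brazitikos, A.~Giannopoulos and M.~Pafis. Half-space depth of log-concave probability measures. \emph{Probab. Theory Related Fields}, 188, 2024.
\bibitem{bgvv} S.~Brazitikos, A.~Giannopoulos, P.~Valettas and B.-H. Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. AMS, 2014.
\bibitem{cm} A.~Castellanos and P.~Mozharovskyi. Data depth as a risk. arXiv:2507.08518, 2025.
\bibitem{ek} R.~Eldan and B.~Klartag. Pointwise estimates for marginals of convex bodies. \emph{J. Funct. Anal.}, 254, 2008.
\bibitem{gp} A.~Giannopoulos and M.~Pafis. Wet-part doubling for log-concave probability measures. arXiv:2611.29020, 2026.
\bibitem{halasz} G.~Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.}, 8, 1977.
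\bibitem{hsw} H.~Huang, B.~A. Slomka and E.~M. Werner. Ulam floating bodies. \emph{J. London Math. Soc.}, 100, 2019.
\bibitem{jp} D.~S. Johnson and F.~P. Preparata. The densest hemisphere problem. \emph{Theoret. Comput. Sci.}, 6, 1978.
\bibitem{klartag06} B.~Klartag. On convex perturbations with a bounded isotropic constant. \emph{Geom. Funct. Anal.}, 16, 2006.
\bibitem{klartag07} B.~Klartag. A central limit theorem for convex sets. \emph{Invent. Math.}, 168, 2007.
\bibitem{kl} B.~Klartag and J.~Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.}, 35, 2025.
\bibitem{km} G.~Koshevoy and K.~Mosler. Zonoid trimming for multivariate distributions. \emph{Ann. Statist.}, 25, 1997.
\bibitem{lls} Y.~Li, P.~M. Long and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{J. Comput. System Sci.}, 62, 2001.
\bibitem{lv} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.
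\bibitem{pafis} M.~Pafis. Cram\'er transform, half-space depth and threshold phenomena for convex bodies. arXiv:2608.29972, 2026.
\bibitem{tukey} J.~W. Tukey. Mathematics and the picturing of data. \emph{Proc. Internat. Congress of Mathematicians}, vol.~2, 1975.
\bibitem{zs} Y.~Zuo and R.~Serfling. Structural properties and convergence results for contours of sample statistical depth functions. \emph{Ann. Statist.}, 28, 2000.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Background on log-concave distributions}\label{app:background}

We use the following known facts; see~\cite{bgvv} for (F1), (F3) and (F4).
\begin{itemize}
\item[(F1)] Log-concavity is preserved by products, affine images, conditioning on convex sets and integrable exponential tilts. A real log-concave variable has a log-concave survival function.
\item[(F2)] A real log-concave variable of variance $\sigma^2$ has density at most $1/\sigma$. An isotropic log-concave density $h$ on $\R$ or $\R^2$ is at least $c$ on the centred ball of radius $1/9$~\cite[Lemma~5.5, Theorem~5.14]{lv}. On $\R$, concavity of $\log h$ then gives $|h(r+w)-h(r)|\le C|w|$ for $|r|\le1/20$ and all $w$.
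\item[(F3)] (Borell.) For a log-concave vector $V$, a seminorm $N$ and $k\ge2$, we have $(\E N(V)^k)^{1/k}\le Ck\,(\E N(V)^2)^{1/2}$. Hence $\Pb\big(N(V)>r(\E N(V)^2)^{1/2}\big)\le Ce^{-cr}$.
\item[(F4)] (Fradelizi, Gr\"unbaum.) $q(\E X)\ge e^{-d}\|q\|_\infty$ and $\HD(\E X)\ge1/e$.
\item[(F5)] Every log-concave density $\rho$ on $\R^d$ satisfies $c^d\le\|\rho\|_\infty^2\det\Cov(\rho)\le C^d$. The lower bound is classical. The upper bound is the slicing theorem of Klartag and Lehec~\cite{kl}.
\item[(F6)] $\E\,\HD(X)\le e^{-cd}$ for $d\ge C$, by~\cite[Theorem~1.1]{bgp} and (F5).
\item[(F7)] Every bounded probability density $\rho$ on $\R^d$ satisfies, for real $k\ge2$,
\[
\int|\hat\rho|^k\le(2\pi)^d(e/k)^{d/2}\|\rho\|_\infty .
\]
Indeed, with $k'=k/(k-1)$, the sharp Hausdorff--Young inequality~\cite{beckner} gives the bound $(2\pi)^d((k')^{k-1}/k)^{d/2}\|\rho\|_{k'}^k$. Here $(k')^{k-1}\le e$ and $\|\rho\|_{k'}^k\le\|\rho\|_\infty$.
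\end{itemize}

Let $\Lambda(\theta)=\log\E e^{\ip{\theta}{X}}$. Its domain is open, since integrable log-concave functions decay exponentially. So $\nabla\Lambda$ is a diffeomorphism from that domain onto $\Omega$~\cite[Theorems~8.2 and~9.2]{bn}. Let $\theta(z)$ be its inverse. The density
\[
\nu_z(x)=q(x)\,e^{\ip{\theta(z)}{x}-\Lambda(\theta(z))}
\]
has mean $z$ and covariance $\nabla^2\Lambda(\theta(z))$. The Cram\'er transform is $\Lambda^*(z)=\ip{\theta(z)}{z}-\Lambda(\theta(z))\ge0$.

\subsection{Flat marginals}\label{app:flat}

In this subsection $m$ is an even log-concave density on $\R^d$, $V\sim m$, and $|u|_m^2=\E\ip{u}{V}^2$. Note that $\|m\|_\infty=m(0)$. We first bound a neighbourhood of the set where $\hat m$ is large. Level set estimates for characteristic functions go back to Hal\'asz~\cite{halasz}.

\begin{lemma}\label{lem:spectrum}
Let $m$ be isotropic, $1\le b\le d$ and $\cS=\{\omega:|\hat m(\omega)|>e^{-b}\}$. For every $R>0$,
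\[
\vol(\cS+R\mathbb{B})\le(2+R\sqrt b)^d\,(Cb/d)^{d/2}\,m(0).
\]
\end{lemma}

\begin{proof}
The set $\cS$ is bounded and open. Put $R_0=b^{-1/2}$. Considering a maximal $2R_0$-separated subset of $\cS$ shows that
\[
\vol(\cS+R\mathbb{B})\le(2+R/R_0)^d\,\vol(\cS+R_0\mathbb{B}).
\]
Split $\cS$ into two parts according to the sign of the real function $\hat m$. It suffices to bound the volume of $\mathcal W=\cS'+R_0\mathbb{B}$ for each non-empty part $\cS'$.

Let $\omega$ be uniform on $\mathcal W$. Choose $\omega'\in\cS'$ measurably with $\|\omega'-\omega\|<R_0$, and put $\varphi(v)=\E e^{i\ip{\omega'}{v}}$. Then
\[
\E|\varphi(V)|\ge|\E\,\hat m(\omega')|\ge e^{-b},
\]
so $\Pb(|\varphi(V)|\ge e^{-b}/2)\ge e^{-b}/2$. By (F3), $\Pb(\|V\|>Cb\sqrt d)\le e^{-b}/4$. Hence the set
\[
\mathcal V=\{v:|\varphi(v)|\ge e^{-b}/2,\ \|v\|\le Cb\sqrt d\}
\]
has volume at least $e^{-b}/(4m(0))$.

Let $\rho$ be the density of $\omega'+G$, where $G\sim\mathcal N(0,R_0^2I_d/d)$ is independent of $\omega$. On $\mathcal V$,
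\[
|\hat\rho(v)|=|\varphi(v)|\,e^{-R_0^2\|v\|^2/(2d)}\ge e^{-Cb}.
\]
Inserting $\|y-\omega'\|^2\ge\frac12\|y-\omega\|^2-R_0^2$ into the Gaussian density and integrating over $\omega$ gives $\rho(y)\le(2e)^{d/2}/\vol(\mathcal W)$. Now (F7) with $k=2d/b$ yields
\[
\frac{e^{-b}}{4m(0)}\,e^{-2Cd}\le\int|\hat\rho|^k\le\frac{(Cb/d)^{d/2}}{\vol(\mathcal W)}.
\]
Since $b\le d$, this gives $\vol(\mathcal W)\le(Cb/d)^{d/2}m(0)$.
\end{proof}

Fix $t$ with $t_0\le t\le d$, where $t_0$ is a large absolute constant. Let $\cA(m)$ be the set of $\theta\in\R^d$ such that either $|\theta|_m<3\sqrt t$, or there are $u\in\R^d$ and $\tau\in[2,t]$ with
\begin{equation}\label{eq:bad}
|u-\theta|_m<t^{1/4},\qquad|u|_m<t,\qquad|\hat m(\tau u/\sqrt t)|>\tau^{-8}.
\end{equation}
One may restrict to rational $u$ and $\tau$, so membership is jointly measurable when $m$ depends measurably on a parameter.

\begin{proposition}\label{prop:flat}
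We have $\vol(\cA(m))\le(Ct/d)^{d/2}m(0)$. If $\theta\notin\cA(m)$ and $|u-\theta|_m<t^{1/4}$, then the density $h$ of $\ip{u}{V}$ satisfies
\begin{equation}\label{eq:flat}
h(s)\ge h(0)\Big(1-C\,\frac{1+s^2}{t}\Big)\qquad\text{for all }s\in\R .
\end{equation}
\end{proposition}

\begin{proof}
Both statements are invariant under linear changes of coordinates, so assume that $m$ is isotropic.

\emph{Volume.} By (F5), $m(0)\ge c^d$, so the ball $3\sqrt t\,\mathbb{B}$ satisfies the bound. In~\eqref{eq:bad}, the map $\tau\mapsto\hat m(\tau u/\sqrt t)$ is $\sqrt t$-Lipschitz. We may therefore round $\tau$ up to a grid in $[2,t]$ with mesh at most $t^{-9}$ and at most $t^{10}$ points, at the cost of replacing $\tau^{-8}$ by $\tau^{-9}$.

For a grid point $\tau$, the vector $\tau\theta/\sqrt t$ then lies in the set $\cS+R\mathbb{B}$ of Lemma~\ref{lem:spectrum}, with $b=9\log\tau\in[1,d]$ and $R=\tau t^{-1/4}$. The volume of such $\theta$ is at most
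\[
\Big(\frac{\sqrt t}{\tau}\Big)^d(2+R\sqrt b)^d\Big(\frac{Cb}{d}\Big)^{d/2}m(0)
=\Big(\frac{2\sqrt b}{\tau}+\frac{b}{t^{1/4}}\Big)^d\Big(\frac{Ct}{d}\Big)^{d/2}m(0).
\]
The first bracket on the right is bounded by an absolute constant. Summing over the grid costs a factor $t^{10}\le C^d$.

\emph{Flatness.} Put $\lambda=\|u\|/\sqrt t$, so that $\lambda\ge2$. Let $h_1$ be the density of $\ip{u}{V}/\|u\|$. Then $h(s)/h(0)=h_1(r)/h_1(0)$ with $r=s/(\lambda\sqrt t)$, and $h_1(0)\ge c$. If $|r|>1/20$, then $s^2/t\ge1/100$ and~\eqref{eq:flat} is trivial. If $\|u\|\ge t$, it follows from the Lipschitz bound in (F2). So let $|r|\le1/20$ and $\lambda^2<t$. Since~\eqref{eq:bad} fails,
\begin{equation}\label{eq:decay}
|\hat h_1(T)|\le(T/\lambda)^{-8}\le T^{-4}\qquad\text{for }\lambda^2\le T\le2t .
\end{equation}

Fix an even Schwartz function $\kappa$ with $0\le\hat\kappa\le1$, such that $\hat\kappa=1$ on $[-1,1]$ and $\hat\kappa=0$ outside $[-2,2]$. Put $\kappa_T(w)=T\kappa(Tw)$. Since $\int\kappa_T=1$ and $\int\kappa_T''=0$, the Lipschitz bound in (F2) gives, on $[-1/20,1/20]$,
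\[
|h_1*\kappa_T-h_1|\le C/T,\qquad|(h_1*\kappa_T)''|\le CT .
\]
The Fourier transform of $h_1*\kappa_t-h_1*\kappa_{\lambda^2}$ is supported in $\lambda^2\le|T|\le2t$. By~\eqref{eq:decay} and Fourier inversion, this difference has second derivative bounded by $C$. So the even function $h_1*\kappa_t$ has second derivative bounded by $C\lambda^2$ on $[-1/20,1/20]$. Therefore
\[
h_1(0)-h_1(r)\le C/t+C\lambda^2r^2=C(1+s^2)/t. \qedhere
\]
\end{proof}

\subsection{Conditioning on the midpoint}\label{app:midpoint}

For $x\in\Omega$, define the even log-concave density
\[
m_x(v)=\frac{q(x+v)\,q(x-v)}{\int q(x+w)\,q(x-w)\,dw}.
\]
When $Q$ is uniform on a convex body, $m_x$ is uniform on the centred Macbeath region of $x$, a classical tool for floating bodies~\cite{bl}.

For a pair $X,X'$, put $\bar X=(X+X')/2$ and $V=(X-X')/2$. Let $\Pb_z$ be the law under which $X,X'$ are independent with density $\nu_z$. The exponential factor in $\nu_z(x+v)\nu_z(x-v)$ does not involve $v$. Hence, given $\bar X=x$, the vector $V$ has density $m_x$ under every $\Pb_z$, and also under $Q\otimes Q$. We combine this with the change of variables $z=\nabla\Lambda(\theta)$, whose use for volume estimates is due to Klartag~\cite{klartag06}.

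\begin{proposition}\label{prop:transfer}
Let $\cE_t$ consist of $\R^d\setminus\Omega$ and of those $z\in\Omega$ for which
\begin{equation}\label{eq:exceptional}
\Pb_z\big(\theta(z)\in\cA(m_{\bar X}),\ \ip{\theta(z)}{\bar X-z}\le d\big)\ge e^{-d}.
\end{equation}
Then $Q(\cE_t)\le(Ct/d)^{d/2}$.
\end{proposition}

\begin{proof}
Fix $z\in\cE_t\cap\Omega$ and write $\theta=\theta(z)$, $\nu=\nu_z$ and $N=\|\nu\|_\infty$. Under $\Pb_z$, the pair $(\bar X,V)$ has density $2^d\nu(x+v)\nu(x-v)$. So $\bar X$ has density at most $2^dN$, and
\[
\E_z\,m_{\bar X}(0)=2^d\int\nu^2\le2^dN .
\]
Integrating $\sqrt{\nu(x)\nu(x')}\le\nu((x+x')/2)$ over $x$ and optimising over $x'$ gives $\int\sqrt\nu\le2^dN^{-1/2}$. The same pointwise inequality then gives
\[
\E_z\frac1{\nu(\bar X)}\le\Big(\int\sqrt\nu\Big)^2\le\frac{4^d}{N}.
\]

Let $\mathcal G$ be the set of $x\in\Omega$ such that
\[
\theta\in\cA(m_x),\qquad\ip{\theta}{x-z}\le d,\qquad m_x(0)\le4(2e)^dN,\qquad\nu(x)\ge\frac{N}{4(4e)^d}.
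\]
By Markov's inequality, each of the last two conditions fails for $\bar X$ with probability at most $e^{-d}/4$. By~\eqref{eq:exceptional}, $\Pb_z(\bar X\in\mathcal G)\ge e^{-d}/2$, so $\vol(\mathcal G)\ge c^d/N$. On $\mathcal G$ we also have
\[
\frac{q(x)}{q(z)}=\frac{\nu(x)}{\nu(z)}\,e^{-\ip{\theta}{x-z}}\ge c^d .
\]
Using the slicing bound (F5) for $\nu$, we obtain
\[
q(z)\det\nabla^2\Lambda(\theta)\le C^d\,\frac{q(z)}{N^2}
\le C^d\int_\Omega\mathbf 1\{\theta\in\cA(m_x)\}\,\frac{q(x)}{m_x(0)}\,dx .
\]

Integrate this over $\theta\in\theta(\cE_t\cap\Omega)$. The left side becomes $Q(\cE_t)$. By Fubini's theorem and Proposition~\ref{prop:flat}, the right side is at most
\[
C^d\int_\Omega\frac{\vol(\cA(m_x))}{m_x(0)}\,q(x)\,dx\le(Ct/d)^{d/2}. \qedhere
\]
\end{proof}

\subsection{Exponential tails}\label{app:tails}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
Take $\cE_t$ from Proposition~\ref{prop:transfer} and fix $z\notin\cE_t$. Write
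\[
\theta=\theta(z),\qquad Y=\ip{\theta}{X-z},\qquad\sigma^2=\Var_{\nu_z}Y .
\]
We use the change of measure $dQ=e^{-\Lambda^*(z)-Y}d\nu_z$, as in the classical argument of Bahadur and Rao~\cite{br}.

\emph{Step 1: the variance is large.}
Both $\E_z|\theta|_{m_{\bar X}}^2$ and $\E_z\ip{\theta}{\bar X-z}^2$ equal $\sigma^2/2$. If $\sigma\le\sqrt t$, Markov's inequality shows that the event in~\eqref{eq:exceptional} has probability at least $1-1/18-t/(2d^2)>e^{-d}$. This contradicts $z\notin\cE_t$, so $\sigma>\sqrt t$. By (F2), the density of $Y$ under $\nu_z$ is at most $1/\sigma$. Hence
\begin{equation}\label{eq:mu}
\HD(z)\le Q(Y\ge0)\le\mu:=\frac{e^{-\Lambda^*(z)}}{\sigma}\le t^{-1/2}.
\end{equation}

\emph{Step 2: nearly optimal directions are close to $\theta$.}
Let $u$ be as in the theorem and put $H=\{U\ge0\}$, so that $Q(H)=S(0)\le M\mu$. Write $U=b_1Y+b_2W$, where $b_2\ge0$ and $W$ is a linear function of $X-z$ such that $(Y/\sigma,W)$ is isotropic under $\nu_z$. Consider the cells
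\[
R_y=\{y\le Y\le y+1,\ 1/40\le W\le1/20\}.
\]
By (F2), $Q(R_y)\ge c\,e^{-y}\mu$ whenever $|y|\le\sigma/20-1$.

Choose $B=B(M)>1$ with $ce^B>M$. For $t\ge t_M$ we get $Q(R_{-B})>Q(H)$, so $R_{-B}$ contains a point where $U<0$. At that point $-B\le Y<0$ and $W\ge1/40$. Therefore $b_1>0$ and $b_2\le40Bb_1$. The conclusion of the theorem is unchanged by positive rescaling of $u$, so we take $b_1=1$. Then
\begin{equation}\label{eq:close}
\Var_{\nu_z}\ip{u-\theta}{X}=b_2^2\le C_M ,
\end{equation}
and $R_y\subseteq\{y\le U\le y+C_M\}$. In particular,
\begin{equation}\label{eq:Slower}
S(y)\ge c\,e^{-y}\mu\qquad\text{for }|y|\le\sigma/20-1 .
\end{equation}

Let $Q_H$ be $Q$ conditioned on $H$. Since $Q_H(R_0)\ge c/M$, the variables $Y$ and $U$ lie in $[0,C_M]$ with $Q_H$-probability at least $c/M$. They are log-concave under $Q_H$, so (F2) bounds their variances. Chebyshev's inequality then bounds their means. Thus
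\begin{equation}\label{eq:moments}
\E_{Q_H}Y^2\le C_M,\qquad\E_{Q_H}U^2\le C_M .
\end{equation}

In the next two steps we prove that
\begin{equation}\label{eq:second}
\frac{S(y)\,S(-y)}{S(0)^2}\ge1-C_M\frac{1+y^2}{t}\qquad\text{for all }y\in\R .
\end{equation}

\emph{Step 3: the case $\sigma\ge t$.}
The logarithm of the left side of~\eqref{eq:second} is even, concave and zero at $0$. By~\eqref{eq:Slower} and $S(0)\le M\mu$, it is at least $-C_M$ at $y=t/40$. So it is at least $-40C_M|y|/t$ for $|y|\le t/40$. This gives~\eqref{eq:second} in that range, and outside it the right side is negative.

\emph{Step 4: the case $\sigma<t$.}
Let $X,X'$ be independent with law $Q$, and define $U',Y'$ from $X'$ as $U,Y$ are defined from $X$. Put $r=\ip{u}{\bar X-z}$ and $\xi=\ip{u}{V}$. Since $U=r+\xi$ and $U'=r-\xi$,
\[
S(y)\,S(-y)=\Pb(U\ge y,\ U'\ge-y)=\Pb(|\xi-y|\le r).
\]
Call $x\in\Omega$ \emph{good} if $\theta\notin\cA(m_x)$ and $|u-\theta|_{m_x}<t^{1/4}$. Given $\bar X=x$ with $x$ good, the density of $\xi$ is maximal at $0$ and satisfies~\eqref{eq:flat}. Comparing its integrals over two intervals of equal length,
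\[
\Pb(|\xi-y|\le r\mid\bar X=x)\ge\Big(1-C\,\frac{1+y^2+r^2}{t}\Big)\,\Pb(|\xi|\le r\mid\bar X=x).
\]
The event $\{|\xi|\le r\}$ is $\{X,X'\in H\}$. Integrate over $x$ and divide by $S(0)^2$. With $\Pb_H=Q_H\otimes Q_H$, this gives
\[
\frac{S(y)\,S(-y)}{S(0)^2}\ge1-C\,\frac{1+y^2+\E_Hr^2}{t}-\Pb_H(\bar X\text{ is not good}).
\]
By~\eqref{eq:moments}, $\E_Hr^2\le C_M$. It remains to bound the last probability.

Let $F=\{|Y|\le t^{1/8},\ |Y'|\le t^{1/8}\}$. By~\eqref{eq:moments} and (F3), $\Pb_H(F^c)\le Ce^{-c_Mt^{1/8}}$. Since $S(0)\ge c\mu$, we have $dQ_H/d\nu_z\le C\sigma e^{-Y}$. So on $F$,
\[
\frac{d\Pb_H}{d\Pb_z}\le Ct^2e^{2t^{1/8}} .
\]
On $F$ we also have $\ip{\theta}{\bar X-z}\le d$. As $z\notin\cE_t$, it follows that $\Pb_z(F,\ \theta\in\cA(m_{\bar X}))\le e^{-t}$. Next, conditional Jensen, (F3) and~\eqref{eq:close} give, for $k\ge2$,
\[
\E_z|u-\theta|_{m_{\bar X}}^k\le\E_z|\ip{u-\theta}{V}|^k\le(C_Mk)^k .
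\]
Hence $\Pb_z(|u-\theta|_{m_{\bar X}}\ge t^{1/4})\le Ce^{-c_Mt^{1/4}}$. Altogether,
\[
\Pb_H(\bar X\text{ is not good})\le Ce^{-c_Mt^{1/8}}+Ct^2e^{2t^{1/8}}\big(e^{-t}+e^{-c_Mt^{1/4}}\big)\le\frac{C_M}{t}.
\]
This proves~\eqref{eq:second}.

\emph{Step 5: conclusion.}
By~\eqref{eq:tangent}, $S(-y)\le S(0)e^{py}$. So~\eqref{eq:second} implies
\begin{equation}\label{eq:almost}
S(y)\ge S(0)\,e^{-py}\Big(1-C_M\frac{1+y^2}{t}\Big).
\end{equation}
By~\eqref{eq:moments}, there is $y_M>0$ depending only on $M$ with $S(y_M)\le S(0)/4$. For $t\ge t_M$, the bracket in~\eqref{eq:almost} is at least $1/2$ at $y_M$. Therefore $p\ge(\log2)/y_M$. Substituting $y=x/p$ in~\eqref{eq:almost} gives the lower bound of the theorem. The upper bound is~\eqref{eq:tangent}.
\end{proof}

\subsection{From tails to risks}\label{app:loss}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Put $w(x)=\min(e^{2x},e^{x/4})$. We first show that for each $B\ge1$ there is $a_B>0$, with $g(-a_B)>0$, such that
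\begin{equation}\label{eq:envelope}
g(a+\beta x)\le C_B\,g(a+\beta)\,w(x)\qquad\text{for }a\ge a_B,\ \beta\ge a/B,\ x\in\R .
\end{equation}
For $x\ge-2B$, this follows from $a+\beta x\le(a+\beta)\max(1,x)$ and the doubling condition. For $x<-2B$, we have $a+\beta x\le\beta x/2\le a_Bx/(2B)$. If $g$ is everywhere positive, take $a_B=4LB$, so that $g(a+\beta x)\le Le^{2x}$. Otherwise $g$ vanishes on a half-line, and $a_B=-y_0$ gives $g(a+\beta x)\le C_Be^{2x}$. Since $g(a+\beta)\ge g(0)>0$, this proves~\eqref{eq:envelope}. Note also that
\begin{equation}\label{eq:Jlower}
J(a,\beta)\ge\int_1^\infty g(a+\beta)e^{-x}dx=g(a+\beta)/e .
\end{equation}

Taking $B=1$ and $\beta=a$ in~\eqref{eq:envelope}, and using doubling twice, we find $M_0\ge1$ such that
\[
I(a)\le J(a,a)\le Cg(2a)\le M_0\,g(a/2)\qquad\text{for }a\ge a_1 .
\]
Fix $B$ with $e^{B/2}=2M_0$ and put $a_0=\max(a_1,a_B)$. This gives (i).

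For (ii) we may assume that $\eta e^{B/4}\le1/2$, as the claim is otherwise trivial for large $C$. If $\beta<a/B$, the hypothesis at $x=-B/2$ gives
\[
\E\,g(a+U)\ge g(a/2)\,\Pb(U\ge-\beta B/2)\ge sM_0\,g(a/2)\ge sI(a).
\]
Now let $\beta\ge a/B$. For every $b\in\R$ we have $e^{-b+|b|/2}\le\frac32\int_b^\infty e^{-x+|x|/2}dx$. The hypothesis therefore implies
\[
\Pb(U>\beta b)\ge s\int_b^\infty\big(1-\tfrac32\eta e^{|x|/2}\big)e^{-x}\,dx .
\]
The non-empty upper level sets of $x\mapsto g(a+\beta x)$ at positive levels are half-lines. Integrating over the levels, and using~\eqref{eq:envelope} and~\eqref{eq:Jlower},
\[
\E\,g(a+U)\ge sJ(a,\beta)-\tfrac32\,s\eta\int g(a+\beta x)\,e^{-x+|x|/2}dx\ge(1-C\eta)\,sJ(a,\beta).
\]
Since $J(a,\beta)\ge I(a)$ and $g\ge0$, this proves (ii).
\end{proof}

\subsection{Ranks}\label{app:ranks}

Let $\phi=-\log\HD$. We need to know that $\phi(Z)$ does not concentrate on very short intervals. See~\cite{gp} for related bounds on the distribution function of the depth.

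\begin{lemma}\label{lem:anti}
For an absolute $c_1>0$ and all $d\ge C$, we have $Q(\phi\le c_1d)\le e^{-c_1d}$. Moreover, $Q(s\le\phi\le s+\eta)\le C\eta+e^{-c_1d}$ for all $s\in\R$ and $\eta>0$.
\end{lemma}

\begin{proof}
The first claim follows from (F6) and Markov's inequality. For the second, assume that $\E X=0$. By (F1), $\phi$ is a supremum of convex functions, and $\phi(0)\le1$ by (F4). So for $s\ge c_1d\ge2$ and $\gamma=\eta/(s-1)$,
\[
\{\phi\le s+\eta\}\subseteq(1+\gamma)\{\phi\le s\}.
\]
Log-concavity and (F4) give $q((1+\gamma)x)\le e^{\gamma d}q(x)$. Hence $Q(\phi\le s+\eta)\le e^{2\gamma d}Q(\phi\le s)$, and
\[
Q(s<\phi\le s+\eta)\le1-e^{-2\gamma d}\le C\eta .
\]
Finally, any interval $[s,s+\eta]$ is contained in $(-\infty,c_1d]\cup(s',s'+2\eta]$, where $s'=\max(c_1d,s-\eta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ranks}]
We may assume that $d$ is large. Apply Theorem~\ref{thm:main} with $\varepsilon=C/d\le1/2$, chosen so that $Q(\cE)\le e^{-d}$. Put $\mathcal G=\{\phi>c_1d\}\setminus\cE$. Then $Q(\mathcal G^c)\le2e^{-cd}$. On $\mathcal G$ we have $e^{-\phi}<\alpha_0$ and
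\[
\Psi_g(e^{-\phi-2\varepsilon})\le D_g\le\Psi_g(e^{-\phi}).
\]
If $z,z'\in\mathcal G$ and $|\phi(z)-\phi(z')|>2\varepsilon$, the two depths therefore order $z$ and $z'$ in the same strict way. By Lemma~\ref{lem:anti}, for each $z\in\mathcal G$ the remaining points $z'$ have mass at most $C/d$. This proves (i) and (ii). A point of $\mathcal G$ in the symmetric difference of (iii) satisfies $\alpha\le e^{-\phi}\le e^{2\varepsilon}\alpha$, so the same lemma gives (iii).
\end{proof}

\subsection{Statistical convergence}\label{app:sample}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Halfspaces have VC dimension $d+1$. By~\cite{lls}, for $\gamma\le1/2$ and $n\ge C\varepsilon^{-2}\gamma^{-1}(d\log\frac1\gamma+\log\frac1\varepsilon)$, the following holds with probability at least $1-\varepsilon/2$: every halfspace $H$ with $Q(H)\ge\gamma$ satisfies $|Q_n(H)/Q(H)-1|\le\varepsilon$. Take $\gamma=\varepsilon^2\alpha$ and work on this event. In particular, $|\HD(z|Q_n)/\alpha-1|\le\varepsilon$.

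\emph{Lower bound.} Follow the three cases in the proof of Theorem~\ref{thm:main}. The first two give an empirical risk of at least $\Psi_g(\alpha)$. In the third, the hypothesis of Lemma~\ref{lem:loss}(ii) holds under $Q$ with $\eta=\varepsilon$. If $2\varepsilon e^{|x|/2}<1$, the halfspace $\{U\ge\beta x\}$ then has mass at least $se^{-x}/2\ge\gamma$. So the hypothesis holds under $Q_n$ with $\eta=2\varepsilon$, and
\[
D_g(z|Q_n)\ge\Psi_g((1-C\varepsilon)\alpha).
\]

\emph{Upper bound.} By strict monotonicity of $\Psi_g$, there is $a$ with
\[
\tfrac12\big(g(-a)+(1+\varepsilon)^2\alpha I(a)\big)\le\Psi_g((1+\varepsilon)^3\alpha),
\]
and $a\ge a_0$ by~\eqref{eq:small}. Choose $\beta$ with $J:=J(a,\beta)\le(1+\varepsilon)I(a)$. With $B$ as in Appendix~\ref{app:loss}, we have $\beta\ge a/B$, since otherwise $J\ge e^{B/2}g(a/2)\ge2I(a)$.

Let $G=g(a+\beta pU)$, with $U$ as in the proof of Proposition~\ref{prop:upper}. That proof, applied to $g$ and to $g^2$, together with~\eqref{eq:envelope} and~\eqref{eq:Jlower}, gives $\E G\le\alpha J$ and $\E G^2\le C\alpha J^2$. By Chebyshev's inequality, the empirical mean of $G$ exceeds $(1+\varepsilon)\alpha J$ with probability at most $C/(n\alpha\varepsilon^2)\le\varepsilon/2$. Otherwise $D_g(z|Q_n)\le\Psi_g((1+\varepsilon)^3\alpha)$. Replacing $\alpha$ by $\HD(z|Q_n)$ in both bounds changes only the constant $C$.
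\end{proof}

\end{document}
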